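# Random-Entry Mechanism: Concentrated Differential Privacy That Composition Cannot Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

Most differentially private algorithms are assembled from a few basic mechanisms and certified by composition and post-processing. We show that, under zero-concentrated differential privacy (zCDP), this method can lose an unbounded factor. The witness is the *Random-Entry (RE) mechanism*, which releases one randomly chosen entry of a sum of sparse matrices.

For large $K$ and $0<\rho\le\ln K$, we give a $\rho$-zCDP instance with at most $K$ outputs, on sufficiently many records, that is expensive to simulate. The simulation may adaptively combine Gaussian mechanisms on arbitrary queries, arbitrary pure-private mechanisms, and arbitrary $c\rho$-zCDP mechanisms, where $c>0$ is an absolute constant. If $\rho\ge(\ln\ln K)^2/\ln K$, its composed cost must be $\Omega(\sqrt{\rho\ln K})$, and this order is optimal. For smaller $\rho$, we determine the worst-case cost up to a factor $\ln\ln K$.

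Finally, for small $\rho$, we construct a statistical task, with exponentially many features, that needs only $O(\rho^{-1/2})$ samples under $\rho$-zCDP. Every composition of Gaussian and pure-private mechanisms with total cost $\rho$ needs $\rho^{-3/5+o(1)}$ samples.

## 1 Introduction

The design of differentially private algorithms is largely modular. Chanyaswad, Dytso, Poor and Mittal [1] describe this practice by separating *basic* mechanisms, which have their own privacy proofs, from *derived* mechanisms, which inherit privacy through composition and post-processing. They then propose a basic mechanism for matrix-valued queries, the matrix-variate Gaussian (MVG) mechanism.

Their distinction raises a question: **are new basic mechanisms ever necessary?** For pure differential privacy they are not, because the Exponential mechanism expresses every pure-private mechanism with a constant loss [2].

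For concentrated differential privacy [3, 4], the natural candidates are the two families that motivate the definition: Gaussian mechanisms and pure-private mechanisms. Together they are very expressive. The queries may be nonlinear and of any dimension, the noise may be directional, and each step may depend on all earlier answers.

In this work, we prove that these families do not suffice. Adding every mechanism that uses at most a small constant fraction of the budget does not help either. The obstruction is a matrix-valued query in which each record affects few entries, and the task is to report any one entry. A direct analysis shows that choosing the entry at random saves a logarithmic factor of the budget. We show that no rewriting of the algorithm lets composition certify this saving.

Our main contributions are the following.

- We formalize derived mechanisms, allowing adaptive queries, adaptive budgets, and a separate budget for each pair of neighboring datasets.
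- We determine the worst-case cost of deriving a $\rho$-zCDP mechanism with $K$ outputs. It is $\Theta(\sqrt{\rho\ln K})$ for $(\ln\ln K)^2/\ln K\le\rho\le\ln K$. For smaller $\rho$ it is $\rho\ln K$, up to a factor $O(\ln\ln K)$ (Theorem 2).
- We introduce *weighted lists*, which turn one successful run of a derived mechanism into many successful guesses (Theorem 3).
- We obtain an unbounded accuracy gap for sparse counts on large datasets, and a polynomial sample-size gap as $\rho\to0$ (Theorems 4 and 5).

## 2 Prior Works

### 2.1 Basic Mechanisms

**Gaussian mechanisms.** The MVG mechanism [1] adds Gaussian noise with separate row and column covariances. Correlated Gaussian noise is nearly optimal for unbiased mean estimation [5]. Gaussian noise is also asymptotically optimal in mean squared error among additive noises, in high dimension and for small $\delta$ [6]. These results concern particular estimation problems.

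**Pure-private mechanisms.** The Laplace and Exponential mechanisms have bounded privacy loss. Their zCDP cost is controlled by the range of that loss [4, 7].

**Sampling.** Random sampling is a familiar source of privacy amplification [8], although it does not in general improve the zCDP parameter of Gaussian noise [9]. The RE mechanism is a simple use of sampling. Its logarithmic gain reflects the sub-Gaussian constant of a rare Bernoulli variable [10]. We claim no novelty for this idea. Our contribution is the lower bound.

### 2.2 Derived Mechanisms

**Reductions for one pair of datasets.** On a fixed neighboring pair, a private mechanism is a post-processing of a canonical experiment, such as randomized response [11] or a Gaussian observation [12]. The post-processing depends on the pair, so it is not an algorithm for all datasets. Awan and Dong [13] study exact factorizations of the associated trade-off functions.

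**Reductions between mechanisms.** Hillebrand et al. [14] obtain the Laplace and Staircase mechanisms by post-processing the discrete Laplace mechanism. Steinke [15] asked whether Gaussian queries can match the Exponential mechanism for selection, and Leeman and Manurangsi [16] showed that they nearly can.

**Restricted access.** Asi et al. [17] study selection through federated interfaces, where Gaussian noise on sums can be simulated by local protocols. Our queries are arbitrary functions of the whole dataset, so that reduction is unavailable.

**Summary.** We know of no earlier unbounded separation between zCDP and adaptive compositions of Gaussian and pure-private mechanisms. Our proof ends with a counting step in the spirit of packing arguments [18]. It also uses the classical energy inequality for increasing processes [19], which we prove where needed.

## 3 Background

### 3.1 Matrix-Valued Query

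A dataset $\mathbf X=(\mathbf x_1,\dots,\mathbf x_N)$ has $N$ records from a finite universe. Two datasets are neighbors if they differ in one record.

Our main query is $f(\mathbf X)=\sum_i\mathbf x_i$, where each record is an $m\times n$ matrix with at most $k$ nonzero entries. An example is a transition-count matrix to which each person contributes at most $k$ transitions. We index the $d=mn$ entries by $y\in[d]$.

The letters $c$ and $C$ denote positive absolute constants.

### 3.2 Concentrated Differential Privacy

Let $D_\alpha$ be the Rényi divergence, and put
$$\kappa(P,P')=\sup_{\alpha>1}\frac{\max\{D_\alpha(P\|P'),D_\alpha(P'\|P)\}}{\alpha}.$$

**Definition 1** ([4]). A mechanism is *$\rho$-zCDP* if its output laws on any two neighbors satisfy $\kappa\le\rho$.

### 3.3 Derived Mechanism

**Definition 2.** A *$(\rho,\tau)$-derived mechanism* runs a fixed, finite number of steps. Each step is chosen measurably from the earlier messages, and publishes a message with law $P_{\mathbf X}$ in a standard Borel space. There are three kinds of step, each with a *charge* to a pair $\mathbf X,\mathbf X'$.

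| Step | Requirement | Charge |
|---|---|---|
| Gaussian | $P_{\mathbf X}=\mathcal N(h(\mathbf X),\mathbf I)$, for any $h$ in any finite dimension | $\frac12\lVert h(\mathbf X)-h(\mathbf X')\rVert_2^2$ |
| Pure | $\ln(dP_{\mathbf X}/dP_{\mathbf X'})$ is bounded; $r$ is its essential supremum minus its essential infimum | $\min\{r^2/8,\ r\}$ |
| Generic | any $\tau$-zCDP mechanism | $\kappa(P_{\mathbf X},P_{\mathbf X'})$ |

For every neighboring pair and every transcript, the charges must sum to at most $\rho$. The output is a function of the transcript.

After whitening, the MVG mechanism is a Gaussian step. Every $\epsilon$-differentially private mechanism is a pure step with charge at most $\epsilon^2/2$. Random coins and randomized post-processing are pure steps with charge zero. Because budgets are kept separately for each pair, the definition includes parallel composition and individual zCDP filters [20].

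**Definition 3.** One mechanism *simulates* another if their output laws are within total variation distance $1/4$ on every dataset.

### 3.4 Relevant Divergence Theorems

**Lemma 1.** The following hold.

(a) If $\kappa(P,P')\le\rho$, then $P[\ln(dP/dP')>\rho+2\sqrt{\rho t}\,]\le e^{-t}$ for $t>0$ [4].

(b) If $\kappa(P,P')\le\rho$, then every event $E$ satisfies $\sqrt{\ln(1/P'(E))}\le\sqrt{\ln(1/P(E))}+\sqrt\rho$.

(c) The function $\sqrt\kappa$ satisfies the triangle inequality.

(d) If $\ln(dP/dP')$ lies in an interval of length $r$, then $\kappa(P,P')\le\min\{r^2/8,r\}$ [7].

(e) If the conditional values of $\kappa$ for two sequential processes sum to at most $\rho$ along every transcript, then the transcript laws satisfy $\kappa\le\rho$ [20].

Part (b) follows by optimizing $\alpha$ in the inequality $P(E)\le(e^{D_\alpha(P\|P')}P'(E))^{1-1/\alpha}$ [21]. Part (c) follows by optimizing $j>1$ in the following inequality from [4]:
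$$D_\alpha(P\|P'')\le\tfrac{j\alpha}{j\alpha-1}D_{(j\alpha-1)/(j-1)}(P\|P')+D_{j\alpha}(P'\|P'').$$
By (d) and (e), a $(\rho,\tau)$-derived mechanism is $\rho$-zCDP.

**Lemma 2 (Encoding).** Suppose that a map $z\mapsto\mathbf X(z)$ sends neighbors to datasets that differ in at most $g$ records. Then a $(\rho,\tau)$-derived mechanism applied to $\mathbf X(z)$ is $(g^2\rho,g^2\tau)$-derived as a function of $z$.

*Proof.* The square root of each charge satisfies the triangle inequality. This is clear for Gaussian steps, and it is Lemma 1(c) for generic steps. For pure steps, $r$ satisfies the triangle inequality, and $\min\{r/\sqrt8,\sqrt r\}$ is increasing and subadditive. Join the two encoded datasets by a path of length at most $g$, and apply Minkowski's inequality to the charges along any transcript. ∎

## 4 RE Mechanism: A Basic Mechanism That Is Costly to Derive

**Definition 4 (RE mechanism).** Draw $y\in[d]$ uniformly. Publish $y$ together with an $\epsilon$-differentially private answer to the scalar query $f_y(\mathbf X)$.

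We state the privacy guarantee in a form that also covers a later variant.

**Theorem 1.** Suppose that a mechanism publishes a uniform $y\in[d]$ and then a second message. Suppose that, for each neighboring pair, the absolute log-likelihood ratio of the second message is at most $\epsilon_1$ for every $y$. Suppose also that it is at most $\epsilon_0$ for all but a fraction $p\in(0,1)$ of the $y$. Then the mechanism is $\rho$-zCDP with
$$\rho=\frac{\epsilon_0^2}{2}+\frac{2\epsilon_1^2}{\ln(1/p)}.$$
In particular, if $d>2k$, the RE mechanism is $\dfrac{2\epsilon^2}{\ln(d/2k)}$-zCDP.

The proof is in Appendix B. Applying composition to the two messages misses the logarithm, because once $y$ is public, some record can affect $f_y$. Our main theorem shows that other decompositions do essentially no better.

**Theorem 2.** Let $K$ be sufficiently large, and let $0<\rho\le\ln K$.

(a) There is a $\rho$-zCDP RE mechanism with at most $K$ outputs, on at most $e^{C\ln^2K}\max\{1,\rho^{-1/2}\}$ records, such that every $(\rho',c\rho)$-derived simulation has
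$$\rho'\ \ge\ c\min\Big\{\sqrt{\rho\ln K},\ \frac{\rho\ln K}{\ln\ln K}\Big\}.$$

(b) Every $\rho$-zCDP mechanism with at most $K$ outputs has a $(\rho',0)$-derived simulation with
$$\rho'\ \le\ C\min\big\{\sqrt{\rho\ln K},\ \rho\ln K\big\}.$$

*Proof.* (Sketch; the full proof is in Appendix C.) For (a), take $k\approx\ln K$. Theorem 1 allows $\epsilon\approx\sqrt{\rho\ln K}$. When $\epsilon$ is large, this suffices to report an entry modulo $Q$ with $\ln Q\approx\epsilon$. Theorem 3 below bounds the cost of doing so with a derived mechanism. Small $\epsilon$ is handled by grouping records.

For (b), mixing the output with the uniform distribution gives a single pure step. ∎

**Remark 1.** The bounds agree up to constants when $\rho\ge(\ln\ln K)^2/\ln K$. At $\rho=1$, the worst-case cost is therefore $\Theta(\sqrt{\ln K})$. In this range, Gaussian noise and adaptivity improve on a single pure step by at most a constant factor in the worst case.

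**Remark 2.** Generic steps are restricted only in their cost. Thus (a) also applies to basic mechanisms that have yet to be designed, provided that each call is $c\rho$-zCDP.

## 5 Weighted Lists

### 5.1 A Guessing Game

All our lower bounds reduce to one game, with the following notation.

| Symbol | Meaning |
|---|---|
| $\mathcal A$ | the *patterns*: vectors in $\mathbb Z_Q^d$ with at most $k$ nonzero entries |
| $z\in\mathbb Z_Q^{\mathcal A}$ | a dataset with one record $z_a$ for each pattern $a$ |
| $W(z)$ | the query $\sum_{a\in\mathcal A}z_a\,a\in\mathbb Z_Q^d$ |
| $u=(y,s)$ | an *answer* in $[d]\times\mathbb Z_Q$, called *correct* if $s=W_y(z)$ |
| $\eta$ | $(\ln Q)/14$ |

A record affects at most $k$ entries. On the other hand, any prescribed change to any $k$ entries can be made by changing one suitable record.

**Theorem 3.** Let $Q\ge2^{32}$, $k\ge\ln(dQ)$ and $d>16k$. Suppose that a $(\rho,\tau)$-derived mechanism outputs a correct answer with probability greater than $1/2$ when $z$ is uniform. Then
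$$\tau>\frac{\eta^2}{32k}\qquad\text{or}\qquad\rho>\frac1{25}\min\Big\{\eta,\ \frac{\eta^2}{\ln(16k)}\Big\}.$$

### 5.2 From One Answer to Many

Privacy of the final output cannot prove this theorem, since the RE mechanism wins the game cheaply. We use an additional property of a derived mechanism: *after every history, the rest of its run is still private*.

*Proof.* (Sketch; the full proof is in Appendix A.) Follow the conditional probability of each answer during a run. The eventual output must pass the level $1/L$, where $L=16k$. If it passes without a large jump, it still has only about a $1/L$ chance of being chosen. So about $L$ answers pass that level, and they are correct as often as the output is. To allow for jumps, we give each answer a weight that records its chance of passing at the next step.

This weighted list depends on the dataset, but only mildly. An event of conditional probability $1/L$ is not very rare, so privacy of the remaining run nearly preserves its probability on a neighbor.

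Now take $k$ correct answers from the list. Changing a single record can shift their true values in any of $Q^k$ ways, with little effect on the list. A count then shows that the answers cannot be correct so often. ∎

## 6 Consequences for Two Tasks

### 6.1 Task I: Estimating One Count

Records are binary matrices with at most $k=\lceil2\ln d\rceil$ ones. A mechanism has *error at most $E$* if, on every dataset, it outputs with probability at least $2/3$ a pair $(y,t)$ with $|t-f_y(\mathbf X)|\le E$. It may choose $y$ in any way.

**Theorem 4.** Let $d$ be sufficiently large, $0<\rho\le c/\ln d$, $0\le\tau\le\rho$, and $N\ge e^{k^2}/\sqrt\rho$. A $\rho$-zCDP RE mechanism has error at most $C/\sqrt{\rho\ln d}$. Every $(\rho,\tau)$-derived mechanism has error at least
$$\frac{c}{\sqrt{\tau\ln d+\rho\ln\ln d}}.$$

The proof is in Appendix C. Taking $\tau=\rho$ shows that the RE mechanism is optimal, up to a constant, among all $\rho$-zCDP mechanisms. Taking $\tau=0$ shows that compositions of Gaussian and pure steps lose a factor $\Omega(\sqrt{\ln d/\ln\ln d})$.

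### 6.2 Task II: Learning from Incomplete Records

In Task I, the gap is small compared with the number of records. The next task makes it polynomial.

Fix $Q=2^{32}$ and an unknown $z\in\mathbb Z_Q^{\mathcal A}$. A sample reveals each coordinate of $z$ independently with probability $\gamma=k^{-1/2}$, and leaves the others blank. Given independent samples, the mechanism must output a correct answer with probability at least $2/3$, for every $z$. Privacy is required on all datasets, including inconsistent ones.

**Theorem 5.** For every sufficiently small $\rho$, there are $k=\Theta(\rho^{-1/5})$ and $d=e^{\Theta(k)}$ such that:

(a) a $\rho$-zCDP mechanism solves Task II with $O(\rho^{-1/2})$ samples;

(b) every $(\rho,\rho^{6/5})$-derived mechanism needs $\Omega\big(\rho^{-3/5}/\sqrt{\ln(1/\rho)}\big)$ samples.

The proof is in Appendix D.

## 7 Discussion and Future Works

### 7.1 Scope

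The lower bounds concern the cost that zCDP composition certifies. The true privacy of a composed algorithm can be better, as the RE mechanism itself shows.

We claim no separation at a single fixed pair $(\epsilon,\delta)$. Steps with no finite zCDP parameter lie outside Definition 2. Examples are the usual propose-test-release step and the Johnson–Lindenstrauss mechanism discussed in [1].

The results are asymptotic, and the constants are large. Theorems 2(a) and 4 use quasi-polynomially many records, and Theorem 5 uses exponentially many features.

### 7.2 Open Questions

We do not know whether the factor $\ln\ln K$ can be removed for small $\rho$. We also do not know whether a polynomial sample-size gap exists at constant $\rho$. Finally, it would be useful to find a simple rule that, together with composition, certifies every zCDP mechanism up to a constant factor.

## 8 Conclusion

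Under concentrated differential privacy, the distinction between basic and derived mechanisms has a provable cost. Releasing one entry of a sum of sparse matrices can be much cheaper than any certified composition of Gaussian, pure-private, or small zCDP steps. For a constant budget and $K$ outputs, the worst-case loss is $\Theta(\sqrt{\ln K})$.

## A Full Proof of Theorem 3

Put $L=16k$ and $\delta=1/(dQ)$. Suppose that the conclusion fails. After increasing $\tau$ if necessary, we have
$$\tau=\frac{\eta^2}{32k},\qquad \rho\le\frac1{25}\min\Big\{\eta,\frac{\eta^2}{\ln L}\Big\}.\tag{1}$$
Note that $1\le\eta\le k$, $k\ge22$, and $|\mathcal A|\le(dQ)^k\le e^{k^2}$.

### A.1 Normalizing the Mechanism

**Lemma 3.** There is a protocol with finitely many messages, whose output is a function of its transcript, with the following properties.

- **(N1)** For every $z$, the output is correct with probability at least $1/2$, and each answer has probability less than $1/L$.
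- **(N2)** After every history, the laws of the remaining transcript under any two neighbors satisfy $\kappa\le\rho$.
- **(N3)** For neighbors $z,z'$, after every history, each $[0,1]$-valued function $\varphi$ of the next message satisfies $\mathbb E_z\varphi\le e^\eta\,\mathbb E_{z'}\varphi+\delta_t$. Here $\delta_t$ depends on the pair and the history, and $\sum_t\delta_t\le\delta$ along every transcript.

*Proof.* We modify the given mechanism in three ways and then check the properties.

*Symmetrization.* First publish a uniform permutation $\pi$ of $[d]$ and a uniform $\xi\in\mathbb Z_Q^{\mathcal A}$. Write $a^\pi_y=a_{\pi(y)}$, and define $\tilde z$ by $\tilde z_{a^\pi}=z_a+\xi_a$. Then $W_y(\tilde z)=W_{\pi(y)}(z+\xi)$. Run the mechanism on $\tilde z$, and replace its answer $(y,s)$ by $(\pi(y),\,s-W_{\pi(y)}(\xi))$.

The map $z\mapsto\tilde z$ preserves neighbors, so the result is still $(\rho,\tau)$-derived. Moreover, $\tilde z$ is uniform and independent of $\pi$. Hence, for every $z$, the success probability exceeds $1/2$ and the reported index is uniform. Each answer therefore has probability at most $1/d<1/L$.

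*Gaussian steps.* Replace $\mathcal N(h(z),\mathbf I)$ by $J$ independent messages with law $\mathcal N(h(z)/\sqrt J,\mathbf I)$. Their sum divided by $\sqrt J$ has the original law, and their total charge is unchanged. For $J\ge\rho/\tau$, each message is a generic step.

*Pure steps.* Identify the message space with a Borel subset of $[0,1]$, and fix a reference dataset $z_0$. Draw the message $o$ but keep it hidden. Publish, one at a time, $J$ independent bits with mean $(1+o)/3$. Then publish a draw $\tilde o$ from the conditional law of $o$ given these bits *under $z_0$*. Continue with $\tilde o$ in place of $o$.

Let $R=dP_z/dP_{z_0}$, and let $H_J$ denote the bits. Take the law of $(H_J,o)$ under $z_0$ as the base measure. Under $z$, the pair $(H_J,o)$ has density $R(o)$, while $(H_J,\tilde o)$ has density $\mathbb E_{z_0}[R\mid H_J]$. The infinite bit sequence determines $o$ almost surely. By martingale convergence, the difference of these densities tends to zero in $L^1$.

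Sum these errors over the steps and apply dominated convergence over histories. The output law then converges to the original one as $J\to\infty$. There are finitely many $z$, so (N1) holds for large $J$.

*Property (N2).* Conditioning on some of the bits changes the log-likelihood ratio of $o$ only by a constant. The rest of that pure step is a post-processing of $o$. By Lemma 1(d), its value of $\kappa$ is at most the original charge. Lemma 1(e) now gives (N2).

*Property (N3).* Each bit has conditional probability in $[1/3,2/3]$ under every dataset. Given the bits, $\tilde o$ does not depend on the dataset. These messages satisfy (N3) with $\delta_t=0$, as does any step with charge zero.

Consider a generic step with charge $c_t$, where $0<c_t\le\tau\le\eta/2$. By Lemma 1(a), the probability that its privacy loss exceeds $\eta$ is at most
$$e^{-\eta^2/(16c_t)}=e^{-2k\tau/c_t}\le\frac{c_t}{\tau}e^{-2k}=:\delta_t .$$
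By (1), $\rho/\tau\le2k$. Thus $\sum_t\delta_t\le2ke^{-2k}\le e^{-k}\le\delta$. ∎

### A.2 The Weighted List

Pad the protocol with empty messages so that it always has $T$ messages. Let $\mathcal F_t$ denote the first $t$ of them, and put
$$p_t^z(u)=\Pr\nolimits_z[\text{output}=u\mid\mathcal F_t].$$
For $0<\theta\le1/L$, define the weight
$$w^z_\theta(u)=\min\Big\{\frac1L,\ \sum_{t=0}^{T-1}\mathbb E_z\big[p^z_{t+1}(u)\,\mathbf 1\{p^z_{t+1}(u)\ge\theta\}\ \big|\ \mathcal F_t\big]\Big\}.$$
These quantities are defined through the protocol's transition kernels, so they are functions of the transcript for every $z$. We use the thresholds $\theta_j=e^{-j\eta}/L$ for $j=0,1,2$.

**Lemma 4 (Size of the list).** For every $z$,
$$\mathbb E_z\sum_uw^z_\theta(u)\le\frac2{L\theta},\qquad\qquad\Pr\nolimits_z\Big[\sum_{u\text{ correct}}w^z_{\theta_0}(u)\ge\frac18\Big]\ge\frac1{128}.$$

*Proof.* We omit $z$ from the notation. Let $\sigma_u$ be the first time at which $p_t(u)\ge\theta$, or $\infty$ if there is none. Put
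$$a_t(u)=\Pr[\sigma_u=t+1,\ \text{output}=u\mid\mathcal F_t],\qquad A(u)=\sum_ta_t(u).$$
For $t<\sigma_u$, the number $a_t(u)$ is the $t$-th summand in the definition of $w_\theta(u)$. For $t\ge\sigma_u$, it is zero. Therefore
$$\min\{A(u),1/L\}\ \le\ w_\theta(u)\ \le\ A(u)+\tfrac1L\mathbf 1\{\sigma_u\le T\}.\tag{2}$$
We have $\mathbb EA(u)\le p_0(u)$. The martingale maximal inequality gives $\Pr[\sigma_u\le T]\le p_0(u)/\theta$. Summing over $u$ proves the first claim.

Now take $\theta=1/L$. If the output is $u$, then $\sigma_u\le T$. Hence
$$\mathbb E\Big[\sum_{t'\ge t}a_{t'}(u)\ \Big|\ \mathcal F_t\Big]=\mathbf 1\{t<\sigma_u\}\,p_t(u)\le\frac1L.\tag{3}$$
By (N1), $\sigma_u>0$, so $\mathbb EA(u)=p_0(u)$. Since $A(u)^2\le2\sum_ta_t(u)\sum_{t'\ge t}a_{t'}(u)$, equation (3) gives
$$\mathbb EA(u)^2\le2p_0(u)/L.$$
The same argument, using $\sum_up_t(u)=1$, gives $\mathbb E(\sum_uA(u))^2\le2$.

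Let $S=\sum_{u\text{ correct}}\min\{A(u),1/L\}$. The inequality $\min\{x,1/L\}\ge x-Lx^2/4$ and (N1) yield
$$\mathbb ES\ge\tfrac12\sum_{u\text{ correct}}p_0(u)\ge\tfrac14.$$
Also, $\mathbb ES^2\le2$. By Cauchy–Schwarz, $\Pr[S\ge1/8]\ge(1/8)^2/2$. The second claim now follows from (2). ∎

### A.3 Stability of the List

**Lemma 5.** For neighbors $z,z'$, for $j\in\{0,1\}$, and on every transcript,
$$w^z_{\theta_j}(u)\le e^{2\eta}\,w^{z'}_{\theta_{j+1}}(u)+\delta .$$

*Proof.* Suppose that $p^z_t(u)\ge\theta_j$. Then $\ln(1/p_t^z(u))\le\ln L+\eta$. By (N2), Lemma 1(b) and (1),
$$\ln\frac{p^z_t(u)}{p^{z'}_t(u)}\le\rho+2\sqrt{\rho(\ln L+\eta)}\le\eta .$$
Consequently, on every history,
$$p^z_t(u)\,\mathbf 1\{p^z_t(u)\ge\theta_j\}\le e^\eta\,p^{z'}_t(u)\,\mathbf 1\{p^{z'}_t(u)\ge\theta_{j+1}\}.$$
Apply (N3), and then this inequality, to each summand in $w^z_{\theta_j}(u)$. Sum over $t$. The resulting bound is preserved when both sums are capped at $1/L$. ∎

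### A.4 Counting

Let $\mathbb P_z$ be the transcript law. Let $z+\mathbf 1_a$ be the neighbor obtained by adding one to $z_a$, so that $W(z+\mathbf 1_a)=W(z)+a$. Let $G_z$ be the event that all of the following hold:

1. $\sum_{u\text{ correct}}w^z_{\theta_0}(u)\ge1/8$;
2. $\sum_uw^z_{\theta_2}(u)\le1024e^{2\eta}$;
3. $d\mathbb P_z/d\mathbb P_{z+\mathbf 1_a}\le e^{k\eta}$ for every $a\in\mathcal A$.

By Lemma 4, condition 1 holds with probability at least $1/128$, and condition 2 fails with probability at most $1/512$. By (1),
$$\rho+2\sqrt{\rho\ln(512|\mathcal A|)}\le\rho+4k\sqrt\rho\le k\eta.$$
So Lemma 1(a) and a union bound show that condition 3 fails with probability at most $1/512$. Thus $\mathbb P_z(G_z)\ge1/256$.

Put $v^{z'}(u)=e^{2\eta}w^{z'}_{\theta_1}(u)+\delta$ and $V=1026e^{6\eta}$. Apply Lemma 5 once in each direction. On $G_z$, every neighbor $z'$ satisfies
$$w^z_{\theta_0}(u)\le v^{z'}(u),\qquad\sum_uv^{z'}(u)\le e^{4\eta}\sum_uw^z_{\theta_2}(u)+e^{2\eta}+1\le V.\tag{4}$$

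Consider all triples $(z,\mathbf u,a)$ of the following form. The tuple $\mathbf u=((y_1,s_1),\dots,(y_k,s_k))$ consists of $k$ distinct answers that are correct for $z$. The pattern $a$ vanishes outside $\{y_1,\dots,y_k\}$. The indices $y_i$ are distinct, so there are $Q^k$ choices of $a$ for each $(z,\mathbf u)$. Define
$$Z=\sum_{(z,\mathbf u,a)}\mathbb E_z\Big[\mathbf 1_{G_z}\prod_{i=1}^kw^z_{\theta_0}(u_i)\Big].$$

*Lower bound.* On $G_z$, the correct answers have total weight at least $1/8$, and each has weight at most $1/L$. After fewer than $k$ of them are removed, weight at least $1/16$ remains. Hence
$$Z\ge Q^{|\mathcal A|}\,(Q/16)^k/256.$$

*Upper bound.* Let $z'=z+\mathbf 1_a$. By condition 3 and (4), the term for $(z,\mathbf u,a)$ is at most
$$e^{k\eta}\,\mathbb E_{z'}\Big[\mathbf 1\Big\{\sum_uv^{z'}(u)\le V\Big\}\prod_{i=1}^kv^{z'}(u_i)\Big].$$
The map $(z,\mathbf u,a)\mapsto(z',\mathbf u)$ is injective, because $a_{y_i}=W_{y_i}(z')-s_i$. Summing over all $z'$ and all $k$-tuples of answers gives
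$$Z\le Q^{|\mathcal A|}e^{k\eta}V^k.$$

*The two bounds combined.* Take $k$-th roots and use $256^{1/k}\le2$. We obtain
$$Q\le32\cdot1026\,e^{7\eta}=32832\sqrt Q.$$
This contradicts $Q\ge2^{32}$. ∎

## B Full Proof of Theorem 1

Fix a neighboring pair and $\alpha>1$. Put $\beta=\alpha-1$ and $\Lambda=\ln(1/p)$. Let $P_y,P_y'$ be the laws of the second message, and let $Z_y=\ln(dP_y/dP'_y)$. The quantity $e^{\beta D_\alpha}$ for the whole mechanism is the average over $y$ of $M_y=\mathbb E_{P_y'}e^{\alpha Z_y}$.

For the non-exceptional $y$, Lemma 1(d) gives $M_y\le e^{\alpha\beta\epsilon_0^2/2}$. For every $y$, we have $M_y\le e^{\beta\epsilon_1}$. Moreover, $\mathbb E_{P'_y}e^{Z_y}=1$ and $\alpha^j-\alpha\le\alpha\beta(j-1)\alpha^{j-2}$, so
$$M_y-1=\sum_{j\ge2}\frac{\alpha^j-\alpha}{j!}\,\mathbb E_{P_y'}Z_y^j\le\frac{\alpha\beta\epsilon_1^2}{2}e^{\alpha\epsilon_1}.$$
With $\Psi=\max_y(M_y-1)$, it follows that
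$$\beta D_\alpha\le\alpha\beta\epsilon_0^2/2+\ln(1+p\Psi).$$

If $\alpha\epsilon_1\le\Lambda/2$, then $p\Psi\le\frac12\alpha\beta\epsilon_1^2e^{-\Lambda/2}\le\alpha\beta\epsilon_1^2/\Lambda$. Otherwise, $\ln(1+p\Psi)\le\beta\epsilon_1\le2\alpha\beta\epsilon_1^2/\Lambda$. Both cases give the stated bound.

For the RE mechanism, replacing a record changes at most $2k$ entries. Take $\epsilon_0=0$, $\epsilon_1=\epsilon$ and $p=2k/d$. ∎

## C Full Proofs of Theorems 2 and 4

### C.1 Two Encodings

*Modular encoding.* For each $a\in\mathcal A$, include the record $z_aa\in\mathbb Z_Q^d$. Then $f(\mathbf X(z))=W(z)$, and changing one $z_a$ changes at most one record.

*Binary encoding with integer scale $g\ge1$.* For each $a$, regard $z_aa$ as a vector in $\{0,\dots,Q-1\}^d$. For $j=1,\dots,Q-1$, include $g$ copies of the indicator of $\{y:(z_aa)_y\ge j\}$. Pad with zero records if more records are required.

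The binary encoding needs at most $gQ|\mathcal A|$ records, each with at most $k$ ones. Changing one $z_a$ changes at most $gQ$ records. Each $f_y/g$ is an integer congruent to $W_y(z)$ modulo $Q$. Thus an estimate of $f_y$ with error less than $g/2$ yields a correct answer after division by $g$, rounding, and reduction modulo $Q$.

### C.2 Theorem 2(a)

Take $d=\lfloor\sqrt K\rfloor$, $k=\lceil\ln K\rceil$, $\Lambda=\ln(d/2k)$ and $\epsilon=\sqrt{\rho\Lambda/2}$. For large $K$, we have $d>16k$ and $\frac13\ln K\le\Lambda\le\frac12\ln K$. In particular, $\epsilon\le\frac12\ln K$. By Theorem 1, the RE mechanism with this $\epsilon$ is $\rho$-zCDP.

*The case $\epsilon\ge25$.* Let $Q=\lfloor e^\epsilon/9\rfloor$. Then $Q\ge2^{32}$, $dQ\le K$ and $\eta\ge\epsilon/28$. Use records over $\mathbb Z_Q$, and answer $f_y$ by $Q$-ary randomized response. This returns the true value with probability $e^\epsilon/(e^\epsilon+Q-1)\ge0.9$.

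On the modular encoding, any simulation is therefore correct with probability at least $0.65$. For small $c$, we have $c\rho\le\eta^2/(32k)$. Theorem 3 gives $\rho'=\Omega(\min\{\epsilon,\epsilon^2/\ln\ln K\})$.

*The case $\epsilon<25$.* Let $Q=2^{32}$ and $g=\lceil5/\epsilon\rceil\le30/\epsilon$. Use binary records. Add Laplace noise of scale $1/\epsilon$ to $f_y$, divide by $g$, round, and reduce modulo $Q$. There are $dQ\le K$ outputs. On the binary encoding, the output is correct with probability at least $1-e^{-5/2}>0.9$.

By Lemma 2, a simulation gives a $((gQ)^2\rho',(gQ)^2c\rho)$-derived mechanism that wins the game with probability at least $0.65$. Since $g^2\rho\le1800/\Lambda$, its second parameter is at most $\eta^2/(32k)$ for small $c$. Theorem 3 gives $\rho'=\Omega(\epsilon^2/\ln\ln K)$.

In both cases $\epsilon^2=\Theta(\rho\ln K)$, which proves the bound. The number of records is as stated because $|\mathcal A|\le e^{k^2}$. ∎

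### C.3 Theorem 2(b)

Pad the output set to size $K$. With probability $1/4$, replace the output by a uniform element. This changes its law by at most $1/4$ in total variation.

An output that had probability $e^{-x^2}$, with $x\ge0$, now has log-probability
$$F(x)=\ln\big(\tfrac34e^{-x^2}+\tfrac1{4K}\big).$$
We have
$$|F'(x)|\le2x\min\{1,3Ke^{-x^2}\}\le2\sqrt{\ln3K}.$$
By Lemma 1(b), $x$ changes by at most $\sqrt\rho$ between neighbors. An output of probability zero has probability zero on all datasets.

The new mechanism is therefore $\epsilon$-differentially private with $\epsilon=2\sqrt{\rho\ln3K}$. It is a single pure step with charge at most $\min\{\epsilon^2/2,2\epsilon\}$. ∎

### C.4 Theorem 4

For the upper bound, use the RE mechanism with Laplace noise and $\epsilon=\sqrt{\rho\ln(d/2k)/2}$. Its error is at most $(\ln3)/\epsilon$.

For the lower bound, take $Q=2^{32}$, so that $k\ge\ln(dQ)$ for large $d$. Let
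$$E=\frac{c_1}{\sqrt{\tau\ln d+\rho\ln\ln d}},$$
where $c_1\le1/(3Q)$ is a small constant. If $\rho\le c_1^2/(2\ln d)$, then $E\ge1$. The integer $g=\lfloor2E\rfloor+1$ then satisfies $2E<g\le3E$. Also $gQ\le1/\sqrt\rho$, so the binary encoding fits in $N$ records.

A mechanism with error at most $E$ would win the game with probability at least $2/3$. By Lemma 2, its two parameters would be at most $9Q^2c_1^2/\ln\ln d$ and $9Q^2c_1^2/\ln d$. For small $c_1$, this contradicts Theorem 3. ∎

## D Full Proof of Theorem 5

For an absolute constant $C_1$ chosen below, set
$$N=\lceil C_1/\sqrt\rho\,\rceil,\qquad k=\lfloor N^{2/5}/12\rfloor,\qquad d=\lfloor e^k/Q\rfloor,\qquad b=\gamma N.$$
Then $b\ge400k^2$, $b^2k=N^2$ and $|\mathcal A|\le e^{k^2}$. For small $\rho$, the conditions on $Q,k,d$ in Theorem 3 hold. Write $[x]=\min\{1,\max\{0,x\}\}$ for real $x$.

### D.1 The Mechanism

Two records *conflict* if they reveal different values for some coordinate. A record that conflicts with $j$ others receives weight $[2-8j/N]$. With this weight, it votes for each value that it reveals.

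For each coordinate $a$, let $\hat z_a$ be the value with the largest vote, with ties broken by a fixed rule. Let $\mu_a$ be its lead over the runner-up. Call $a$ *weak* if $\mu_a<b/2$.

Let $\mathcal B$ be the set of datasets with more than $2N^2$ weak coordinates. For small $\rho$, it contains the blank dataset. Using Hamming distance, define
$$\chi(\mathbf X)=\Big[\frac{200(\operatorname{dist}(\mathbf X,\mathcal B)-1)}N\Big],\qquad h_y(\mathbf X)=\min_{a:\,a_y\ne0}\Big[\frac{4\mu_a}b-1\Big].$$
The mechanism draws $y$ uniformly. It then draws $s\in\mathbb Z_Q$ with probability proportional to
$$\exp\big(25\,\chi(\mathbf X)\,h_y(\mathbf X)\,\mathbf 1\{s=W_y(\hat z)\}\big).$$

### D.2 Privacy

Replacing one record changes every other weight by at most $8/N$. Each vote total therefore changes by at most $9$, and each $\mu_a$ by at most $18$. Consequently, $h_y$ changes by at most $72/b$. The factor $\chi$ changes by at most $200/N$.

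If $\hat z_a$ changes, then $\mu_a\le18\le b/4$ on both datasets. So whenever $W_y(\hat z)$ changes, $h_y$ is zero on both. It follows that the log-likelihood ratio of $s$ is $O(1/b)$ in absolute value for every $y$.

If $\chi$ is zero on both datasets, the two laws coincide. Otherwise, neither dataset is in $\mathcal B$. At most $4N^2k$ indices $y$ then lie in the support of a pattern that is weak in either dataset. For every other $y$, we have $h_y=1$ on both datasets, and the log-likelihood ratio is $O(1/N)$.

For small $\rho$, the exceptional fraction $p=4N^2k/d$ satisfies $\ln(1/p)\ge k/2$. By Theorem 1, the zCDP parameter is
$$O\big(N^{-2}+(b^2k)^{-1}\big)=O(N^{-2}).$$
The implied constant does not depend on $C_1$. Choose $C_1$ so that this bound is at most $\rho$.

### D.3 Utility

With probability $1-o(1)$ as $\rho\to0$, the sample has the following three properties.

1. Every coordinate is revealed at least $0.9b$ times. By a Chernoff bound, this fails with probability at most $|\mathcal A|e^{-b/200}$.
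2. Within any set of at most $N/100$ records, fewer than $N$ coordinates are revealed $b/5$ or more times. For a fixed set and coordinate, the probability is at most $(e/20)^{b/5}\le e^{-b/5}$. Coordinates are independent, so the property fails with probability at most $(2|\mathcal A|e^{-b/5})^N$.
3. For any $N$ coordinates, at least $N/2$ records reveal one or more of them. This fails with probability at most $|\mathcal A|^N2^N(1-\gamma)^{N^2/2}\le(2|\mathcal A|e^{-b/2})^N$.

Assume these properties, and replace at most $N/100$ records arbitrarily. The unchanged records conflict only with replaced ones, so they keep weight one. By property 3, a replaced record that contradicts $z$ on $N$ or more coordinates has at least $N/4$ conflicts. Its weight is therefore zero.

Hence at most $N^2$ coordinates receive a wrong vote of positive weight. By property 2, fewer than $N$ coordinates lose $b/5$ or more correct votes. Every other coordinate has lead at least $0.7b$. The altered dataset is thus outside $\mathcal B$.

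It follows that $\chi=1$ on the sample itself. By property 1, we also have $\hat z=z$ and $h_y=1$ for all $y$. The answer is then correct with probability $e^{25}/(e^{25}+Q-1)>0.9$. This proves part (a).

### D.4 The Lower Bound

Suppose that a $(\rho,\rho^{6/5})$-derived mechanism solves the task with $N'$ samples. Let $N''=\max\{N,N'\}$, and give the mechanism $N''$ samples, of which it ignores any extra ones.

The revealed positions are independent of $z$. Except with probability at most $|\mathcal A|e^{-b/3}=o(1)$, each coordinate is revealed at most $2\gamma N''$ times. We can therefore fix revealed positions that satisfy this bound and give success probability greater than $1/2$ for uniform $z$.

These positions define an encoding in which changing one $z_a$ changes at most $2\gamma N''$ records. By Lemma 2 and Theorem 3,
$$(2\gamma N'')^2\big(\rho^{6/5}k+\rho\ln k\big)\ge c.$$
Since $\gamma^2=1/k$ and $k=\Theta(\rho^{-1/5})$, this gives
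$$N''=\Omega\Big(\sqrt{\frac{k}{\rho\ln k}}\Big)=\Omega\Big(\frac{\rho^{-3/5}}{\sqrt{\ln(1/\rho)}}\Big).$$
For small $\rho$, this exceeds $N$, so $N'=N''$. This proves part (b). ∎
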